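# A Short Convergence Proof for Best-Response Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mohsenian-Rad, Huang, Chiang, and Wong proposed two best-response algorithms for $\alpha$-fair utility maximization in slotted random access. They gave conditions under which these algorithms converge asynchronously to the global optimum. We give a short, self-contained proof of that result. When silence is treated as one more action of a node, the best response becomes a water-filling map, which does not increase Hilbert's projective distance. For fully interfered topologies, this yields convergence for every $\alpha>1/2$, with no condition on the other parameters. For $\alpha\le 1/2$, it yields convergence under the original sufficient condition, with one necessary correction of a misprint. For general topologies, it yields convergence under the original sufficient condition as stated. Arbitrary finite delays and message losses are allowed, provided that old information is eventually replaced. Examples show that the threshold $1/2$ is sharp.

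**Index Terms**—Random access, network utility maximization, best response, water-filling, Hilbert's projective metric, asynchronous convergence.

## I. INTRODUCTION

In slotted random access, the rate of a link is a product of probabilities chosen by different nodes. Maximizing the total $\alpha$-fair utility [2] is therefore a coupled, non-convex problem. Lee, Chiang, and Calderbank [3] convexified it for $\alpha\ge1$ and solved it by a subgradient method. Mohsenian-Rad, Huang, Chiang, and Wong [1] instead let each node maximize the total utility over its own probabilities, using possibly outdated messages. A variant without message passing appears in [4].

The main result of [1] is that these updates converge asynchronously to the unique global optimum in two settings. In a fully interfered network, this holds if $\alpha\ge1$, or if $\alpha<1$ and an explicit inequality is satisfied [1, Theorems 3–5]. In a general network, it holds under a second inequality [1, Theorem 8]. The argument has four ingredients: (1) a long case analysis of Lagrange multipliers, (2) monotone mappings and the asynchronous convergence theorem of [5], (3) the uniqueness result of [3], and (4) estimates for several norms of a Jacobian matrix. We are not aware of another proof.

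Our proof needs none of these ingredients and invokes no outside theorem. First, we write the best response as a one-line water-filling formula. Second, we compare two such responses by looking at just two coordinates. Third, we observe that a relative error in the probabilities enters the water-filling weights with exponent $|1-\alpha|/\alpha$. For fully interfered networks, these steps prove convergence, optimality, and uniqueness together for all $\alpha>1/2$. The same steps give a convergence criterion for general networks. Finally, elementary inequalities show that each sufficient condition of [1] either implies our criterion or holds the updates on the boundary, where they stop after two rounds at most.

Two points in the original argument need repair. The inequality for fully interfered networks contains a misprint, and the result is false unless it is corrected. Also, the intermediate claim that a unique fixed point guarantees convergence [1, Theorem 3] is false for $\alpha\le1/2$. Our proof does not use that claim.

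The tools we use have a history of their own. Contraction arguments in Hilbert's metric go back to Birkhoff [6]. Multiplicative comparisons are standard in distributed power control [7], [8], where they have been recast as contractions in a logarithmic metric [9]. Our water-filling map is the relative-entropy projection onto a simplex with lower bounds, which is familiar from online learning [10]. Takakura, Liew, and Hasegawa [11, Appendix L] prove Lipschitz estimates in Hilbert's metric for such projections, and we claim no novelty for Theorem 2 below. Our induction over rounds is the usual one from [5]. The contribution here is to recognize this structure in the algorithms of [1] and to derive their convergence from it.

Section II fixes the model, and Section III describes the algorithms. Section IV states the convergence results, Section V gives the counterexamples, and Section VI concludes. The Appendix contains the proofs of all theorems.

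## II. SYSTEM MODEL

We use the model of [1]. There are $N\ge2$ nodes and $L$ links. Node $n$ owns a set $\mathcal L_n$ of $L_n\ge1$ outgoing links; nodes that only receive affect no rate and are left out. In each slot, node $n$ transmits on link $i\in\mathcal L_n$ with probability $p_i$, and is silent with probability $q_n=1-\sum_{i\in\mathcal L_n}p_i$. Let $\mathcal N_i$ be the set of other nodes that interfere with link $i$, and assume that at least one such set is nonempty. With peak rate $\gamma_i>0$, the average rate of link $i$ is

$$r_i=\gamma_i\,p_i\prod_{s\in\mathcal N_i}q_s .$$

Fix $\alpha>0$. Let $u(x)=x^{1-\alpha}/(1-\alpha)$, or $u(x)=\log x$ if $\alpha=1$. The problem is

$$\max_{\mathbf p}\ \sum_i u(r_i)\quad\text{subject to}\quad p_i\ge P_n^{\min}\ \ (i\in\mathcal L_n),\quad \sum_{i\in\mathcal L_n}p_i\le P_n^{\max}\quad\text{for all }n, \tag{NUM}$$

where $0<L_nP_n^{\min}\le P_n^{\max}<1$. We write $P^{\min}=\min_nP_n^{\min}$ and $P^{\max}=\max_nP_n^{\max}$. The extreme values of $\gamma_i$ and $L_n$ are denoted by $\gamma^{\min},\gamma^{\max}$ and $L^{\min},L^{\max}$. Throughout,

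$$\theta=|1-\alpha|/\alpha ,$$

so that $\theta<1$ exactly when $\alpha>1/2$.

We regard silence as action $0$. Node $n$ then chooses a probability vector $\boldsymbol\pi_n=(\pi_k)$ indexed by $\{0\}\cup\mathcal L_n$, with $\pi_0=q_n$ and $\pi_i=p_i$. All of its constraints become lower bounds, which we call *floors*:

$$\pi_k\ge\ell_k,\qquad\text{where } \ell_0=1-P_n^{\max}\text{ and }\ell_i=P_n^{\min}.$$

A *run* of an algorithm starts from any feasible probabilities and any positive stored messages. We always impose the following assumption on its schedule.

*Assumption 1:* There are slots $0=\tau_0<\tau_1<\cdots$ with the following property. From slot $\tau_{k+1}$ on, the vector held by each node is the result of an update whose messages involve only probabilities held at slot $\tau_k$ or later.

This holds if every node updates infinitely often, every required type of message reaches its destination infinitely often, and each message is either lost or delivered after a finite delay. In particular, it covers the bounded asynchronism and message losses considered in [1].

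## III. ALGORITHMS

### A. The Best Response

Fix the probabilities of all nodes other than $n$. For $i\in\mathcal L_n$, and for each link $j$ with $n\in\mathcal N_j$, put

$$\gamma_i'=\gamma_i\prod_{s\in\mathcal N_i}q_s,\qquad \rho_j=\gamma_jp_j\prod_{s\in\mathcal N_j\setminus\{n\}}q_s .$$

Then $r_i=\gamma_i'p_i$ and $r_j=\rho_jq_n$, and no other rate depends on node $n$. Since $u(ax)-a^{1-\alpha}u(x)$ is independent of $x$, the total utility is a constant plus $\sum_kc_k^\alpha u(\pi_k)$. Here the *weights* $c_k$ are given by

$$c_i^\alpha=(\gamma_i')^{1-\alpha},\qquad c_0^\alpha=\sum_{j:\,n\in\mathcal N_j}\rho_j^{1-\alpha}. \tag{1}$$

The link weights are positive. The weight $c_0$ is positive unless the sum is empty, in which case it is always zero.

**Theorem 1:** For any weights with $c_i>0$ and $c_0\ge0$, the unique feasible maximizer of $\sum_kc_k^\alpha u(\pi_k)$ is the vector $W(\mathbf c)$ with entries

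$$\pi_k=\max\{\ell_k,\lambda c_k\}, \tag{2}$$

where $\lambda>0$ is chosen so that the entries sum to one. This vector coincides with the update computed by the algorithms of [1].

Appendix A contains the proof. Once silence has a floor of its own, all coordinates can be treated alike.

*Definition 1:* For nonnegative vectors with the same support, *Hilbert's projective distance* is

$$d(\mathbf x,\mathbf y)=\max_{k,l}\ \log\frac{x_k\,y_l}{y_k\,x_l},$$

where $k$ and $l$ range over the support.

For probability vectors, the number $1$ lies between the smallest and largest of the ratios $x_k/y_k$. Hence

$$|\log(x_k/y_k)|\le d(\mathbf x,\mathbf y)\quad\text{for every }k. \tag{3}$$

**Theorem 2:** If the weights $\mathbf c$ and $\mathbf c'$ have the same support, then $d(W(\mathbf c),W(\mathbf c'))\le d(\mathbf c,\mathbf c')$.

Appendix B contains the proof. The point is that the larger of two different values of a coordinate cannot be at its floor.

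### B. Fully Interfered Network Topologies

Suppose that each link suffers interference from all nodes except its owner. Rescaling $\mathbf c$ does not change $W(\mathbf c)$, so we may divide both expressions in (1) by $\prod_{s\ne n}q_s^{1-\alpha}$. This gives

$$c_i^\alpha=\gamma_i^{1-\alpha},\qquad c_0^\alpha=\sum_{s\ne n}m_s,\qquad m_s=\sum_{j\in\mathcal L_s}\Big(\frac{\gamma_jp_j}{q_s}\Big)^{1-\alpha}. \tag{4}$$

In *Algorithm 1* of [1], each node $s$ broadcasts $m_s$ from time to time. At each of its updates, node $n$ evaluates (4) with its stored messages and sets $\boldsymbol\pi_n=W(\mathbf c)$.

### C. General Network Topologies

In *Algorithm 2* of [1], node $s$ announces $q_s$ to the nodes that need it. It also sends node $n$ the part of the sum in (1) that belongs to its own links, unless that part is empty. It computes this part from its own probabilities and its stored values of the $q$'s. Node $n$ evaluates (1) with its stored messages and sets $\boldsymbol\pi_n=W(\mathbf c)$.

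Thus one update may use values of the same $q_s$ from two different slots, one received directly and one relayed. Our analysis allows this.

## IV. CONVERGENCE, OPTIMALITY, AND ROBUSTNESS

*Definition 2:* An algorithm *solves* (NUM) if the problem has exactly one stationary point, which is then its global optimum, and every run satisfying Assumption 1 converges to that point.

Fix a global optimum $\mathbf p^*$, which exists by compactness. We measure the distance from it at slot $t$ by

$$E(t)=\max_nd(\boldsymbol\pi_n(t),\boldsymbol\pi_n^*).$$

Every feasible coordinate lies in $[\varepsilon,1]$, where $\varepsilon=\min\{P^{\min},1-P^{\max}\}$. Therefore $E(t)\le D_0:=2\log(1/\varepsilon)$ at all times.

The sufficient conditions of [1] use the function

$$\varphi(z)=\frac{z}{(1+z)^2}=\frac1{z+2+1/z},$$

which increases up to $\varphi(1)=1/4$ and decreases afterwards. We write $\Phi[a,b]$ for its maximum on $[a,b]$.

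### A. Fully Interfered Network Topologies

**Theorem 3:** In a fully interfered network with $\alpha>1/2$, Algorithm 1 solves (NUM). Moreover, $E(t)\le\theta^kD_0$ for $t\ge\tau_k$.

Appendix C contains the proof. The messages depend only on the ratios $p_j/q_s$, which are exactly what $d$ controls.

Theorem 3 includes the case $\alpha\ge1$ of [1]. For $\alpha<1$, condition (19) of [1] is

$$\big(\theta\,\Psi\,\Phi[y_-,y_+]\big)^2\Big(\frac{\gamma^{\max}}{\gamma^{\min}}\,\Gamma\Big)^{1-\alpha}\Big(\sum_n\frac{L_n}{L-L_n}-\frac{L^{\min}}{L-L^{\min}}\Big)<1, \tag{5}$$

where

$$\Psi=\frac{L^{\max}}{1-P^{\max}}+\frac1{P^{\min}},\qquad \Gamma=\frac{P^{\max}(1-P^{\min})}{P^{\min}(1-P^{\max})},$$

$$y_-=(N-1)^{1/\alpha}\Big(\frac{\gamma^{\min}P^{\min}}{\gamma^{\max}(1-P^{\min})}\Big)^{\theta},\qquad y_+=(N-1)^{1/\alpha}\Big(\frac{\gamma^{\max}P^{\max}}{\gamma^{\min}(1-P^{\max})}\Big)^{\theta}.$$

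In the notation of [1], $y_-^\alpha=V^{\min}$ and $y_+^\alpha=V^{\max}$. Our copy of [1] has $P^{\min}$ in place of $P^{\max}$ in the upper bound $V^{\max}$. Example 2 shows that this must be corrected as above.

**Theorem 4:** In a fully interfered network with $\alpha\in(0,1)$ satisfying (5), Algorithm 1 solves (NUM). If $\alpha\le1/2$, then $\mathbf p(t)=\mathbf p^*$ for all $t\ge\tau_1$.

Appendix D contains the proof. Outside the range of Theorem 3, condition (5) forces either all links or all silence probabilities onto their floors.

### B. General Network Topologies

Let $X_n$ be the number of links whose probabilities appear in the weights (1) of node $n$. An occurrence of $q_s$ counts as an occurrence of every link of $s$. Let $Y_n$ be the number of nodes that own these links. Put

$$X=\max_nX_n,\qquad Y=\max_nY_n,\qquad K=X+Y-1 .$$

The weights of a node involve only other nodes, so $1\le Y\le X\le L-1$ and $Y\le N-1$.

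**Theorem 5:** In any topology with $\theta K<1$, Algorithm 2 solves (NUM). Moreover, $E(t)\le(\theta K)^kD_0$ for $t\ge\tau_k$.

Appendix E contains the proof, which repeats that of Theorem 3 with a count of factors.

In [1], $X^{\max}$ denotes the largest number of links appearing in the update formula of one link. That formula involves all weights of the link's owner, so $X\le X^{\max}$. Condition (24) of [1] is

$$\theta\sqrt N\,X^{\max}\Lambda\,\Phi[z_-,z_+]<1, \tag{6}$$

where

$$\Lambda=\frac1{P^{\min}}+\frac1{1-P^{\max}},\qquad G=\frac{\gamma^{\max}}{\gamma^{\min}(1-P^{\max})^{N-1}},$$

$$z_-=G^{-\theta}(L^{\min}-1),\qquad z_+=G^{\theta}\Big(L^{\min}-1+\big((L-L^{\min})P^{\max}\big)^{1/\alpha}\Big).$$

In the notation of [1], $z_-^\alpha=Z^{\min}$ and $z_+^\alpha=Z^{\max}$.

**Theorem 6:** In any topology and for any $\alpha>0$ satisfying (6), Algorithm 2 solves (NUM).

This is [1, Theorem 8]. Appendix F shows that (6) either implies $\theta K<1$ or forces all silence probabilities onto their floors.

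## V. EXAMPLES

All three examples are fully interfered networks with one link per node, unit peak rates, and common probability bounds.

*Example 1 (sharpness of Theorem 3):* Let $\alpha\le1/2$, so that $\theta\ge1$, and take $N>4\theta-2$. Put $\mu=(N-1)^{\alpha-1}$. Choose the bounds so that $m_n=(p_n/q_n)^{1-\alpha}$ ranges over $[\mu/2,2\mu]$. By (2) and (4), an update replaces $m_n$ by $(\sum_{s\ne n}m_s)^{-\theta}$, clipped to this interval.

If all messages equal $x\mu$, a synchronous step replaces $x$ by $x^{-\theta}$, clipped to $[1/2,2]$. A run that starts from $x=2$ therefore alternates between $2$ and $1/2$ forever.

Nevertheless, the fixed point is unique. Suppose that a fixed point has $m_1>m_2$, and let $R\ge(N-2)\mu/2$ be the sum of the other messages. Clipping does not increase the ratio of a larger number to a smaller one. Also, $m/(m+R)\le4/(N+2)$ for $m\le2\mu$. Hence

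$$\frac{m_1}{m_2}\le\Big(\frac{m_1+R}{m_2+R}\Big)^{\theta}\le\Big(\frac{m_1}{m_2}\Big)^{4\theta/(N+2)}<\frac{m_1}{m_2},$$

a contradiction. So all messages are equal at a fixed point, which forces $x=1$. Thus [1, Theorem 3] fails for every $\alpha\le1/2$.

*Example 2 (the misprint):* Take $N=2$, $\alpha=1/4$, $P^{\min}=0.1$, and $P^{\max}=0.9$. With $P^{\min}$ in place of $P^{\max}$ in $y_+$, we would have $y_-=y_+=9^{-3}$. The left side of (5) would then be less than $27(60/729)^2<1$. However, $(0.5,0.5)$, $(0.1,0.9)$, and $(0.9,0.1)$ are all fixed points.

*Example 3 (the factor $\sqrt N$):* An auxiliary statement, [1, Theorem 7], asserts uniqueness for $\alpha<1$ under (6) with $\sqrt N$ removed. We do not use it, and it fails as printed. Take $N=2$, $\alpha=1/2$, $P^{\min}=0.49$, and $P^{\max}=0.51$. Then $\theta=X^{\max}=1$ and $\Lambda\Phi=(2/0.49)\,\varphi(0.51^2/0.49)<0.93$. The utility is $2\sqrt{p_1q_2}+2\sqrt{p_2q_1}$. By the Cauchy–Schwarz inequality, every feasible point with $p_1+p_2=1$ maximizes it.

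## VI. CONCLUSIONS AND FUTURE WORK

We derived the convergence results of [1], with one misprint corrected, from a single inequality for water-filling. For fully interfered networks, the proof also removes the parameter condition when $1/2<\alpha<1$ and gives a contraction factor that does not depend on the size of the network. For general networks, the condition $\theta K<1$ is only sufficient. It would be useful to determine the exact range of $\alpha$ for a given interference pattern.

## APPENDIX

### A. Proof of Theorem 1

The function $F(\lambda)=\sum_k\max\{\ell_k,\lambda c_k\}$ is continuous, nondecreasing, and unbounded. For small $\lambda>0$, it equals $\sum_k\ell_k\le1$. Choose $\lambda>0$ with $F(\lambda)=1$, and define $\boldsymbol\pi$ by (2).

The partial derivatives of the objective at $\boldsymbol\pi$ are $g_k=(c_k/\pi_k)^\alpha\le\lambda^{-\alpha}$, with equality unless $\pi_k=\ell_k$. Thus every feasible $\tilde{\boldsymbol\pi}$ satisfies

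$$\sum_kg_k(\tilde\pi_k-\pi_k)=\sum_k(g_k-\lambda^{-\alpha})(\tilde\pi_k-\pi_k)\le0 .$$

By concavity, $\boldsymbol\pi$ is a maximizer. It is unique because the objective is strictly concave in the link probabilities.

We now compare (2) with the rule in [1, (7)–(10) and (14)–(16)]. Write $\ell=P_n^{\min}$. The rule sorts the links so that $c_{i_1}\ge\dots\ge c_{i_{L_n}}$. It puts links $i_{\sigma+1},\dots,i_{L_n}$ on their floors, where $\sigma$ is the first index in $\{0,\dots,L_n-1\}$, if any, that passes one of the tests

$$\frac1\ell-L_n+\sigma\le\frac{c_0+\sum_{l\le\sigma}c_{i_l}}{c_{i_{\sigma+1}}},\qquad \frac{P_n^{\max}}\ell-L_n+\sigma\le\frac{\sum_{l\le\sigma}c_{i_l}}{c_{i_{\sigma+1}}}.$$

After multiplication by $\ell$, passing at least one test is the same as $F(\ell/c_{i_{\sigma+1}})\ge1$. This is equivalent to $\lambda c_{i_{\sigma+1}}\le\ell$, since $F$ is strictly increasing beyond $\ell/c_{i_{\sigma+1}}$. So the rule selects exactly the links that (2) puts on their floors.

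Let $A$ be the number of these links, and let $w$ be the total weight of the remaining links, if there are any. Then $F(\lambda)=1$ reads $A\ell+\lambda w+\max\{\ell_0,\lambda c_0\}=1$. Each remaining link therefore receives

$$p_i=\lambda c_i=c_i\min\Big\{\frac{1-A\ell}{w+c_0},\ \frac{P_n^{\max}-A\ell}{w}\Big\}>\ell ,$$

which is the value prescribed in [1]. ∎

### B. Proof of Theorem 2

Let $\boldsymbol\pi=W(\mathbf c)$ and $\boldsymbol\pi'=W(\mathbf c')$, with multipliers $\lambda$ and $\lambda'$. We may assume that $\boldsymbol\pi\ne\boldsymbol\pi'$. Choose $k$ to maximize $\pi_k/\pi_k'$ and $l$ to minimize $\pi_l/\pi_l'$.

Both vectors sum to one, so $\pi_k>\pi_k'\ge\ell_k$ and $\pi_l'>\pi_l\ge\ell_l$. By (2), $\pi_k=\lambda c_k$ and $\pi_l'=\lambda'c_l'$. In particular, $k$ and $l$ belong to the common support. Since also $\pi_k'\ge\lambda'c_k'$ and $\pi_l\ge\lambda c_l$,

$$d(\boldsymbol\pi,\boldsymbol\pi')=\log\frac{\pi_k\,\pi_l'}{\pi_k'\,\pi_l}\le\log\frac{c_k\,c_l'}{c_k'\,c_l}\le d(\mathbf c,\mathbf c').\qquad∎$$

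### C. Proof of Theorem 3

The feasible set is a product over nodes, and the utility is concave in the variables of each node. Hence a point is stationary exactly when each node plays its best response, that is, when it is a fixed point. In particular, $\boldsymbol\pi_n^*=W(\mathbf c^*)$, where $\mathbf c^*$ denotes the weights of node $n$ at $\mathbf p^*$.

A fixed point with matching initial messages gives a constant run. So, for either algorithm, *it suffices to show that every run converges to $\mathbf p^*$*.

*Lemma 1:* Let $0\le\kappa<1$. Suppose that $d(\mathbf c,\mathbf c^*)\le\kappa D$ whenever a node computes $\mathbf c$ from probabilities held at slots with $E\le D$. Then the algorithm solves (NUM), and $E(t)\le\kappa^kD_0$ for $t\ge\tau_k$.

*Proof:* The bound holds for $k=0$. If it holds for $k$, then Assumption 1 and Theorem 2 give it for $k+1$. Convergence follows from (3). ∎

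Say that a positive quantity has *error at most* $\delta$ if it is within a factor $e^{\pm\delta}$ of its value at $\mathbf p^*$. Error bounds add under multiplication and division, and are multiplied by $|a|$ on taking the $a$th power. A sum has error at most the largest error of its terms.

Now consider (4), computed from slots with $E\le D$. Each ratio $p_j/q_s$ comes from a single slot, so it has error at most $D$ by the definition of $d$. Each $m_s$ therefore has error at most $|1-\alpha|D$, and $c_0$ has error at most $\theta D$. The other weights are constants. Thus $d(\mathbf c,\mathbf c^*)\le\theta D$, and Lemma 1 applies with $\kappa=\theta<1$. ∎

### D. Proof of Theorem 4

Here and in Appendix F, we abbreviate $P=P^{\max}$.

*Lemma 2:* Let $\boldsymbol\pi_n=W(\mathbf c)$ and $i\in\mathcal L_n$.

(a) If $c_0/c_i>(1-P^{\min})/P^{\min}$, then $p_i=\ell_i$.

(b) If $c_0/c_i<(1-P)/P$, then $q_n=\ell_0$.

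(c) Two responses of node $n$ that have $q_n=\ell_0$ and the same link weights are equal.

*Proof:* If $p_i>\ell_i$, then (2) gives $c_0/c_i\le q_n/p_i\le(1-P^{\min})/P^{\min}$. If $q_n>\ell_0$, then (2) gives $c_0/c_i\ge q_n/p_i\ge(1-P)/P$. For (c), the numbers $\max\{\ell_i,\lambda c_i\}$ are all nondecreasing in $\lambda$, so their sum $P_n^{\max}$ determines them. ∎

By Theorem 3, we may assume that $\alpha\le1/2$, so $\theta\ge1$. The second factor of (5) is at least one. So is the third: if $L_{n_0}=L^{\min}$, it equals

$$\sum_{n\ne n_0}\frac{L_n}{L-L_n}\ge\sum_{n\ne n_0}\frac{L_n}{L-L^{\min}}=1 .$$

Therefore $\Psi\Phi<1$. Since $\Psi\ge1/(P^{\min}(1-P^{\min}))\ge4$, the interval $[y_-,y_+]$ does not contain $1$.

For feasible probabilities, concavity gives

$$\Big(\frac{P^{\min}}{1-P^{\min}}\Big)^{1-\alpha}\le\sum_{j\in\mathcal L_s}\Big(\frac{p_j}{q_s}\Big)^{1-\alpha}\le L_s^\alpha\Big(\frac P{1-P}\Big)^{1-\alpha}.$$

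By (4), it follows that $y_-\le c_0/c_i\le L^{\max}y_+$. This holds at $\mathbf p^*$, and for the weights behind every vector held from slot $\tau_1$ on.

*Case I: $y_->1$.* Put $b=(1-P^{\min})/P^{\min}$. Then

$$\varphi(y_-)<1/\Psi\le P^{\min}(1-P^{\min})=\varphi(b),$$

so $y_->b$. By Lemma 2(a), all links are on their floors.

*Case II: $y_+<1$.* Put $b=(1-P)/(L^{\max}P)$. Then

$$\frac1{\varphi(b)}=(b+1)+\Big(1+\frac1b\Big)\le\frac1P+\frac{L^{\max}}{1-P}\le\Psi<\frac1{\varphi(y_+)},$$

so $y_+<b$. By Lemma 2(b), all silence probabilities are on their floors. The link weights in (4) are constants, so Lemma 2(c) applies.

In both cases, $\mathbf p(t)=\mathbf p^*$ for $t\ge\tau_1$. ∎

### E. Proof of Theorem 5

Suppose that node $n$ computes (1) from slots with $E\le D$. By (3), every $p_j$ and $q_s$ in the computation has error at most $D$. We show that every ratio of two nonzero weights has error at most $\theta KD$. Lemma 1 then finishes the proof.

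For $i,l\in\mathcal L_n$, the ratio $\gamma_i'/\gamma_l'$ uses the same stored $q$'s in its numerator and denominator. After cancellation, at most $Y_n\le K$ variable factors remain. So $c_i/c_l$ has error at most $\theta KD$.

Next, $(c_0/c_i)^\alpha=\sum_j(\rho_j/\gamma_i')^{1-\alpha}$, so it suffices to bound the error of each $\rho_j/\gamma_i'$ by $KD$. Let $s$ be the owner of $j$. Each of the at most $Y_n-1$ other nodes involved contributes at most two factors, for a total error of at most $2(Y_n-1)D$. Node $s$ contributes $p_j$ or $p_j/q_s$, possibly with values from different slots. There are three cases.

- If it contributes $p_j$, the error is at most $D$.
- If it contributes $p_j/q_s$ and $L_s=1$, the error is again at most $D$. Indeed, $p/(1-p')$ lies between $p/(1-p)$ and $p'/(1-p')$.
- If it contributes $p_j/q_s$ and $L_s\ge2$, the error is at most $2D$, and $X_n\ge Y_n+1$.

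In each case, the total error is at most $(X_n+Y_n-1)D\le KD$. ∎

### F. Proof of Theorem 6

By Theorem 5, we may assume that $\theta K\ge1$. We have

$$K\le X\Big(2-\frac1Y\Big)\le\frac89X\sqrt{Y+1}\le\frac89X^{\max}\sqrt N .$$

The middle inequality is checked directly for $Y\le4$, and follows from $\frac89\sqrt6>2$ for $Y\ge5$. Hence (6) gives $\Lambda\Phi<8/9$. Since $\Lambda\ge1/P+1/(1-P)\ge4$, we get $\Phi<2/9=\varphi(1/2)=\varphi(2)$. Thus $z_->2$ or $z_+<1/2$.

If $z_->2$, then $z_-\le L^{\min}-1$ gives $1/\Phi\le L^{\min}+2$. On the other hand, $L^{\min}P^{\min}\le P$ gives

$$\Lambda\ge\frac{L^{\min}}P+\frac1{1-P}\ge L^{\min}+3 .$$

This contradicts $\Lambda\Phi<8/9$. So $z_+<1/2$, which forces

$$L^{\min}=1,\qquad z_+=G^\theta\big((L-1)P\big)^{1/\alpha}.$$

Moreover, $\Phi=\varphi(z_+)\ge4z_+/9$ and $\Lambda\ge1/P$, so $z_+<2P$.

If $\alpha\ge1$, then $\theta<1$, so $K\ge2$. It follows that $L-1\ge X\ge2$, and hence $z_+\ge(2P)^{1/\alpha}\ge\min\{1,2P\}$. This contradicts the two upper bounds on $z_+$.

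Therefore $\alpha<1$ and $1/\alpha=1+\theta$. Since $G\ge1/(1-P)$, we have $z_+\ge P\,(P/(1-P))^\theta$. This forces $P<1/2$, so $z_+<1-P$.

For feasible probabilities, even from different slots, we have $\rho_j/\gamma_i'\le GP$. The sum in (1) has at most $L-1$ terms. Consequently,

$$\frac{c_0}{c_i}\le(L-1)^{1/\alpha}(GP)^\theta=\frac{z_+}P<\frac{1-P}P .$$

By Lemma 2(b), every $q_n$ is on its floor, both at $\mathbf p^*$ and from slot $\tau_1$ on. The link weights depend only on the $q$'s. So every vector held from slot $\tau_2$ on was computed with the link weights of $\mathbf p^*$. Lemma 2(c) now gives $\mathbf p(t)=\mathbf p^*$ for $t\ge\tau_2$. ∎
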